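# Worst-case error of least squares value iteration on reused paths: a square root law in the number of exercise dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pricing of a Bermudan option with $T$ time steps by least squares value iteration is studied, where all regressions use the same $n$ simulated paths. Fromkorth and Kohler (2009) treat the error of each regression as an arbitrary measurement error in the next one, which leads to a factor exponential in $T$. Assume that the function class is a convex subset of a $K$-dimensional linear space and contains the continuation values, and that the suprema of the one-step conditional variances of the value process sum to at most one. Then the mean squared error of the price is at most $24K\sqrt T/n$. For linear spaces an example attains this bound up to a constant factor, provided $K\sqrt T\le n$, $K\ge3$, $T\ge4$ and $n\ge1600$. For classes bounded by $\beta\ge1$ the lower bound holds with $\min\{\sqrt T,(\beta^2T)^{1/3}\}$ in place of $\sqrt T$, and the method can be inconsistent for $K=3$ and $T=n^3$. The example is a finite Markov chain depending on $n$, $K$, $T$ and $\beta$. The upper bound is applied to a Black-Scholes model with estimated volatility.

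*AMS classification:* Primary 62G08; secondary 60G40, 65C05, 91G60.

*Key words and phrases:* American option, errors in variables, least squares estimates, lower bounds, regression-based Monte Carlo methods, reuse of data.

## 1 Introduction

Let $X_0=x_0,X_1,\dots,X_T$ be an $\mathbb R^d$-valued Markov process, and let $f_0,\dots,f_T\ge0$ be discounted payoff functions with $\mathbf E f_t(X_t)^2<\infty$. The continuation values $q_t$ and value functions $v_t$ of the corresponding Bermudan option are given by $q_T=0$ and
$$v_t=\max\{f_t,q_t\},\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}.$$
Its price is $V_0=v_0(x_0)=\sup_\tau\mathbf E f_\tau(X_\tau)$, where $\tau$ ranges over the stopping times.

Given independent copies $(X_{t,i})_{t=0,\dots,T}$, $i=1,\dots,n$, of the process and a class $\mathcal F$ of functions, least squares value iteration sets $\hat q_T=0$,
$$\hat q_t=\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big|f(X_{t,i})-\max\{f_{t+1},\hat q_{t+1}\}(X_{t+1,i})\big|^2\qquad(t=T-1,\dots,0)\tag{1}$$
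and $\hat V_0=\max\{f_0(x_0),\hat q_0(x_0)\}$ (cf. Carriere (1996) and Tsitsiklis and Van Roy (2001)). The minima are assumed to exist. For convex $\mathcal F$ the fitted values, and hence $\hat V_0$, do not depend on the choice of the minimizers.

All regressions in (1) use the same paths, so the responses are dependent in a complicated way. Fromkorth and Kohler (2009) regard them as the ideal responses $v_{t+1}(X_{t+1,i})$ plus measurement errors about which nothing is assumed. Their Theorem 1 bounds the squared error of a least squares estimate by a constant times the sum of the mean squared measurement error and the usual terms. This suffices for fixed $T$. But an American option is approximated by letting $T\to\infty$, and then the constant is raised to the power $T$.

We ask how far this can be improved. Suppose that
$$\operatorname{Var}\{v_{t+1}(X_{t+1})\mid X_t\}\le s_t^2\quad a.s.,\qquad\sum_{t=0}^{T-1}s_t^2\le s^2\tag{2}$$
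for some numbers $s_t$ and $s$. For a put in the Black-Scholes model, $s$ does not depend on $T$. If $\mathcal F$ is a $K$-dimensional linear space containing all $q_t$, then the noise at date $t$ causes an error of size at most $s_t\sqrt{K/n}$. Uncorrelated errors of this size add up to a squared error of $s^2K/n$. Arbitrarily correlated ones may add up to $Ts^2K/n$, even if no constant is lost in any step.

We show that the worst case lies strictly between these two orders: it is $\sqrt T\,s^2K/n$, as long as $K\sqrt T\le n$. So the measurement errors in (1) are less harmful than arbitrary ones, but their correlation with the noise cannot be neglected.

The estimates of Egloff (2005) and Zanger (2013) for the related method of Longstaff and Schwartz (2001) also grow exponentially in $T$; see the discussion in Belomestny, Kaledin and Schoenmakers (2019), and see Zanger (2020) for a single reused set of paths. The closest earlier work is that of Lemor, Gobet and Warin (2006) and Gobet and Lemor (2008, Theorem 2 and Section 2.1.1). They study truncated least squares estimates on reused paths for backward stochastic differential equations, with the error integrated over the state space. Their bound contains the term $TK\log(n)/n$, and further terms which become small only when $n$ exceeds $K^2T^2$. Gobet and Lemor suspected that this is not optimal. For a fixed number of dates, Glasserman and Yu (2004) prove lower bounds on $n$ in terms of $K$, and Woo, Liu and Choi (2018) bound the look-ahead bias of the Longstaff-Schwartz method. We know of no earlier bound for (1) that is sublinear in $T$ for general convex classes, and of no matching example.

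Two known ideas enter the proofs. Tsitsiklis and Van Roy (2001) used the Pythagorean theorem to add up approximation errors in squares. Our example uses the fact that many projections onto slowly turning subspaces rotate a vector while hardly shortening it. This is familiar from the quantum Zeno effect and from work on products of projections (cf. Kopecká and Müller (2014)).

### 1.1 Notation

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The Euclidean norm is denoted by $|\cdot|$ and the supremum norm by $\|\cdot\|_\infty$. For $u,w\in\mathbb R^n$ we put $\langle u,w\rangle=\frac1n\sum_iu_iw_i$ and $\|u\|^2=\langle u,u\rangle$.

### 1.2 Outline

Section 2 contains the upper and the lower bound, Section 3 treats estimated volatility, and Section 4 contains the proofs of the theorems.

## 2 Main results

We begin with the upper bound. It covers linear spaces, and also spline spaces with bounds on the coefficients and their differences as used by Fromkorth and Kohler (2009).

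**Theorem 1.** *Assume (2), and let $\mathcal F$ be a convex subset of a linear space of dimension at most $K$. Set*
$$D=\sum_{t=0}^{T-1}\inf_{f\in\mathcal F}\int|f-q_t|^2\,d\mathbf P_{X_t}.$$
*Then*
$$\mathbf E|\hat V_0-V_0|^2\le24\,\frac{s^2K\sqrt T}{n}+4D,$$
*and for every $t$*
$$\mathbf E\,\frac1n\sum_{i=1}^n|\hat q_t(X_{t,i})-q_t(X_{t,i})|^2\le50\,\frac{s^2K\sqrt T}{n}+10D.$$

The next theorem shows that the factor $\sqrt T$ is needed, even when there is no approximation error.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $n\ge1600$, $K\ge3$, $T\ge4$ and $\beta\in[1,\infty]$, and set*
$$T_\beta=\min\{\sqrt T,(\beta^2T)^{1/3}\}.$$
*Then there are a Markov chain with finitely many states in $\mathbb R$, payoff functions with values in $[0,1]$ and a linear space $\mathcal V$ of dimension at most $K$ such that:*

*(a) Condition (2) holds with $s=1$, $s_0^2=1/4$ and $s_t^2=1/(2T)$ for $t\ge1$.*

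*(b) The class $\mathcal F=\{f\in\mathcal V:\|f\|_\infty\le\beta\}$ contains versions of $q_0,\dots,q_{T-1}$.*

*(c) The estimate (1) with this class satisfies*
$$\mathbf E\hat V_0-V_0\ge c_1\min\Big\{\frac{KT_\beta}{n},1\Big\}^{1/2}.$$

*If $\beta<\infty$, the payoff functions and all functions in $\mathcal F$ can be taken Lipschitz continuous with any prescribed constant $L>0$.*

Let $\operatorname{Err}(n,K,T)$ be the supremum of $\mathbf E|\hat V_0-V_0|^2$ over all stopping problems with payoffs in $[0,1]$ satisfying (2) with $s=1$, and over all linear spaces $\mathcal F$ of dimension at most $K$ containing their continuation values.

**Corollary 1.** *For $n\ge1600$, $K\ge3$ and $T\ge4$,*
$$c_1^2\min\Big\{\frac{K\sqrt T}{n},1\Big\}\le\operatorname{Err}(n,K,T)\le24\,\frac{K\sqrt T}{n}.$$
*In particular, for $K_n\ge3$ and $T_n\ge4$ we have $\operatorname{Err}(n,K_n,T_n)\to0$ if and only if $K_n\sqrt{T_n}/n\to0$.*

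**Proof.** Apply Theorem 1, and Theorem 2 with $\beta=\infty$ together with Jensen's inequality. □

**Remark 1.** For classes bounded by $\beta$, the two theorems still match if $\beta\ge T^{1/4}$ and $K\sqrt T\le n$. For fixed $\beta$ they only place the exponent of $T$ between $1/3$ and $1/2$, and we do not determine it. Boundedness does not ensure consistency: for $\beta=1$, $K=3$ and $T=n^3$ the bias is at least $c_1$. In the same example the plain average of the $f_T(X_{T,i})$ estimates $V_0$ with mean squared error at most $1/n$.

**Remark 2.** The chain in Theorem 2 has a state augmented by its past, and it has rare states which are typically visited by only a few paths. The theorem limits what can be proved without assumptions on the distribution of the process. It is not a lower bound for the Black-Scholes model or for the Longstaff-Schwartz method.

**Remark 3.** Theorem 1 needs convexity. Let $X_t=t$ and $f_t=0$ for $t<T$, and let $f_T(X_T)$ be uniform on $\{0,1\}$. Take $\mathcal F=\{\frac12,\frac12+g\}$ with $g(t)=\min\{\frac12,(3/2)^{T-1-t}n^{-1/2}\}$. For large $n$, the wrong function is selected at date $T-1$ with probability bounded away from zero. Since $g(t)<2g(t+1)$, it is then selected at every date, and the error of the price is $g(0)$.

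## 3 Application to option pricing with estimated volatility

Consider the Black-Scholes model with maturity one,
$$X_t=x_0\exp\big((r-\sigma^2/2)\,t/T+\sigma W_{t/T}\big)\qquad(t=0,\dots,T),$$
where $W$ is a Wiener process and $0<\sigma\le\bar\sigma$. Assume that $0\le f_t\le1$ and that $f_t\circ\exp$ is Lipschitz continuous with constant $L$. A put with strike one and $r\ge0$ is an example. As in Section 3 of Fromkorth and Kohler (2009), the paths are simulated with an estimate $\hat\sigma\in(0,\bar\sigma]$ in place of $\sigma$, where $\hat\sigma$ is independent of the simulated Wiener processes.

Set $A_n=|r|+\bar\sigma^2/2+\bar\sigma\sqrt{2\log n}$ and $K=1+\lceil(n\sqrt T\log n)^{1/3}\rceil$. Choose any $\beta\in[1,\infty]$ and $\gamma\in[L,\infty]$. Let $\mathcal F$ consist of the functions $x\mapsto g(\log(x/x_0))$, where $g$ is a continuous linear spline with $K$ equidistant knots from $-A_n$ to $A_n$ which is constant beyond the outer knots, bounded by $\beta$ and Lipschitz continuous with constant $\gamma$.

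**Corollary 2.** *There is a constant $c_2$ depending only on $L$, $r$ and $\bar\sigma$ such that for $n\ge3$ and $T\le n$*
$$\mathbf E|\hat V_0-V_0|^2\le c_2\Big(\mathbf E|\hat\sigma-\sigma|^2+(T/n)^{2/3}(\log n)^{1/3}\Big).$$

**Proof.** Condition on $\hat\sigma$, and let $\bar V_0$ be the price in the model with volatility $\hat\sigma$. When driven by the same Wiener process, both models have the same stopping times. Since $\mathbf E\max_{u\le1}|W_u|\le2$, this gives $|\bar V_0-V_0|\le L(2+\bar\sigma)|\hat\sigma-\sigma|$.

By backward induction, the continuation values and value functions of the estimated model take values in $[0,1]$ and are $L$-Lipschitz in $\log x$. So (2) holds there with $s_t^2=L^2\bar\sigma^2/T$. The linear interpolant of a continuation value belongs to $\mathcal F$. Its error is at most $LA_n/(K-1)$ if $|\log(x/x_0)|\le A_n$ and at most one otherwise, and the latter case has probability at most $2/n$. Theorem 1 yields
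$$\mathbf E|\hat V_0-\bar V_0|^2\le24L^2\bar\sigma^2\frac{K\sqrt T}{n}+4T\Big(\frac{L^2A_n^2}{(K-1)^2}+\frac2n\Big).$$
The choice of $K$ gives the assertion. □

Consistency for estimated models and fixed $T$ is shown in Fromkorth and Kohler (2009, 2012). Corollary 2 gives a rate for the price and allows $T=n^{a}$ for every $a<1$. The error of $\hat\sigma$ is not multiplied by the Lipschitz constant $\gamma$ of the class.

## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

Define vectors in $\mathbb R^n$ by
$$e_{t,i}=(\hat q_t-q_t)(X_{t,i}),\qquad w_{t,i}=(\max\{f_t,\hat q_t\}-v_t)(X_{t,i}),\qquad\xi_{t,i}=v_{t+1}(X_{t+1,i})-q_t(X_{t,i}).$$
In the regression at date $t$, the vector $\xi_t$ is the noise and $w_{t+1}$ is the measurement error. We have $w_T=0$ and $\|w_0\|=|\hat V_0-V_0|$.

Let $\Pi_t$ be the orthogonal projection onto the space of vectors $(f(X_{t,i}))_i$ with $f$ in the linear span of $\mathcal F$, and put $\eta_t=\Pi_t\xi_t$. Given all paths up to time $t$, the matrix $\Pi_t$ is fixed and has trace at most $K$, and the $\xi_{t,i}$ are independent and centered with variances at most $s_t^2$. Hence the $\eta_t$ are martingale differences, and
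$$\sum_{t=0}^{T-1}\mathbf E\|\eta_t\|^2\le\nu:=\frac{s^2K}{n}.\tag{3}$$
Finally, set $C_t=\{((f-q_t)(X_{t,i}))_i:f\in\mathcal F\}$ and $d_t=\inf_{h\in C_t}\|h\|$. Then $\sum_t\mathbf Ed_t^2\le D$.

The following lemma says that, up to the approximation error, a step of (1) can move the error vector only by shortening it.

**Lemma 1.** *With $g_t=w_{t+1}+\eta_t-w_t$ we have*
$$\max\Big\{\|e_t\|^2,\ \|w_t\|^2+\tfrac13\|g_t\|^2\Big\}\le\|w_{t+1}+\eta_t\|^2+2d_t^2.$$

**Proof.** The vector $e_t$ is the projection of $w_{t+1}+\xi_t$ onto the convex set $C_t$, and $\xi_t-\eta_t$ is orthogonal to $C_t-C_t$. So $r_t=w_{t+1}+\eta_t-e_t$ satisfies $\langle r_t,e_t\rangle\ge\langle r_t,h\rangle$ for all $h\in C_t$. It follows that $2\langle r_t,e_t\rangle\ge-2\|r_t\|d_t\ge-\frac12\|r_t\|^2-2d_t^2$, and therefore
$$\|e_t\|^2+\tfrac12\|r_t\|^2\le\|w_{t+1}+\eta_t\|^2+2d_t^2.$$
Each $w_{t,i}$ lies between $0$ and $e_{t,i}$, so $\|w_t\|^2+\|e_t-w_t\|^2\le\|e_t\|^2$. It remains to note that $g_t=r_t+(e_t-w_t)$, which implies $\frac13\|g_t\|^2\le\frac12\|r_t\|^2+\|e_t-w_t\|^2$. □

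### 4.2 Proof of Theorem 1

We may assume $D<\infty$. Then $\mu=\max_t\mathbf E\|w_t\|^2$ is finite by Lemma 1. Choose $t_0$ attaining the maximum. Summing Lemma 1 over $t_0\le t<T$ gives
$$\mu+\frac13\sum_{t\ge t_0}\mathbf E\|g_t\|^2\le2\sum_{t\ge t_0}\mathbf E\langle w_{t+1},\eta_t\rangle+\nu+2D.\tag{4}$$
The sum on the right is the correlation between measurement errors and noise. To bound it, put $p=T^{-1/2}$ and define
$$U_0=0,\qquad U_{t+1}=(1-p)U_t+\eta_t.$$
The martingale property gives $\mathbf E\langle\eta_t,U_t\rangle=0$. Hence $\mathbf E\|U_{t+1}\|^2\le(1-p)\mathbf E\|U_t\|^2+\mathbf E\|\eta_t\|^2$, and by (3)
$$\max_t\mathbf E\|U_t\|^2\le\nu,\qquad\sum_t\mathbf E\|U_t\|^2\le\nu/p.$$
From $\eta_t=U_{t+1}-U_t+pU_t$ and $w_t-w_{t+1}=\eta_t-g_t$ we get
$$\langle w_{t+1},\eta_t\rangle=\langle w_{t+1},U_{t+1}\rangle-\langle w_t,U_t\rangle+\langle\eta_t-g_t,U_t\rangle+p\langle w_{t+1},U_t\rangle.$$
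Insert this into (4). The first two terms telescope to $-\langle w_{t_0},U_{t_0}\rangle$. Using $2|\langle g_t,U_t\rangle|\le\frac13\|g_t\|^2+3\|U_t\|^2$ and the Cauchy-Schwarz inequality, we obtain
$$\mu\le2\sqrt{\mu\nu}+\frac{3\nu}p+2\sqrt{pT\mu\nu}+\nu+2D\le4\big(\mu\nu\sqrt T\big)^{1/2}+4\nu\sqrt T+2D.$$
The first term on the right is at most $\mu/2+8\nu\sqrt T$. Thus $\mu\le24\nu\sqrt T+4D$, which implies the first assertion. The second follows from $\mathbf E\|e_t\|^2\le2\mu+2\nu+2D$, which holds by Lemma 1. □

### 4.3 Preliminaries to the proof of Theorem 2

In the example, a large set of paths stores an error. The regressions after a given stretch of time depend on the noise that a single rare path received during this stretch. If that noise was positive, they move a small part of the stored error onto the rare path. When the backward recursion then reaches the stretch, error and noise have the same sign, and the error grows. Finally the maximum in (1) restores a standard position, so that the cycle can be repeated. All movements are slow, so the projections remove little of the error.

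**Parameters.** Set $\varepsilon=10^{-4}$ and
$$J=\min\{\lfloor K/3\rfloor,\lfloor n/1600\rfloor\},\qquad m=n/J\ge1600,\qquad B=\lfloor\min\{T_\beta,m\}\rfloor,$$
$$\delta=\varepsilon/\sqrt T,\qquad k_0=\lfloor\sqrt T/2\rfloor,\qquad\Delta_0=k_0\delta\in[\varepsilon/4,\varepsilon/2].$$
If $B<\varepsilon^{-5}$, put $R=0$ and $\kappa_0=\varepsilon$. Otherwise put
$$R=\Big\lfloor\min\Big\{\frac T{32B},\varepsilon^5B^2\Big\}\Big\rfloor,\qquad\kappa_0=\varepsilon\sqrt{B/R},\qquad k=\Big\lfloor\sqrt{T/(16R)}\Big\rfloor,\qquad\Delta=k\delta.$$
In this case the minimum defining $R$ is at least $B/32$, because $B^2\le T$, and $R$ is at least half of that minimum. Using also $B^3\le\beta^2T$, we get
$$\kappa_0\le8\varepsilon,\qquad100\le\kappa_0^2\sqrt R\le150\beta,\qquad\frac{\varepsilon}{8\sqrt R}\le\Delta\le\frac{\varepsilon}{4\sqrt R}.\tag{5}$$

**Schedule.** We list the dates $T-1,T-2,\dots,1$ in the order in which (1) treats them. A *round* consists of the following five phases, in this order. The quantities $\theta$, $\theta^*$, $\chi_Y$ and $\chi_C$ are used below to define the basis functions.

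| Phase | Number of dates | $\theta$ at the $i$-th date | $(\chi_Y,\chi_C)$ at the $i$-th date |
|---|---|---|---|
| I | $B$ | $\kappa_0+(i/B)(\theta^*-\kappa_0)$ | $(0,0)$ |
| II | $2k^2$ | $0$ | $(1,0)$ |
| III | $B$ | $0$ | $(1,i/B)$ |
| IV | $B$ | $i\kappa_0/B$ | $(1,1)$ |
| V | $1$ | $\kappa_0$ | $(0,0)$ |

The list begins with an *initial part*, consisting of a phase II with $k_0$ in place of $k$ and a phase V. Then come $R$ rounds. All remaining dates are of phase V. The schedule fits: the initial part needs at most $T/2+1\le T-1$ dates, and if $R\ge1$, then $T\ge32$ and the rounds need at most $4RB+2Rk^2\le T/4$ dates.

**The process.** At time $1$ a path receives a group $j\in\{1,\dots,J\}$ and one of four types $Z,A,Y,C$, both of which it keeps. For each $j$, the pairs $(j,Y)$ and $(j,C)$ have probability $1/n$ each, and $(j,Z)$ and $(j,A)$ have probability $(m-2)/(2n)$ each.

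For $t\ge1$ a path carries a number $M_t$. It equals $1/2$ for type $Z$ and $0$ for types $A$ and $C$. For type $Y$ we let $M_1=1/2$ and $M_{t+1}=M_t$ unless $t$ belongs to a phase II. In a phase II the increments $M_{t+1}-M_t$ are independent fair steps $\pm\delta$, subject to two stopping rules in forward time:

- The walk rests for the remainder of the phase once its increment within the phase reaches $\pm\Delta$ (in the initial part, $\pm\Delta_0$).
- It rests forever once $|M_t-1/2|\ge1/8$.

Thus $M$ is a martingale, and $M_t\in[1/4,3/4]$ for type $Y$. For each round let $S$ be the total increment of $M$ over its phase II, and set
$$\theta^*=\frac{\kappa_0}{16}\,\mathbf 1_{\{S=\Delta\}}.$$
The state $X_t$, $t\ge1$, consists of $t$, the group, the type and $M_1,\dots,M_t$. Phase I is later in time than phase II of the same round, so $\theta$ is a function of the state.

Let $f_T(X_T)=M_T$, $f_1(X_1)=M_1$ and $f_t=0$ for all other $t$. Then $v_t(X_t)=M_t$ for $t\ge1$, $q_t(X_t)=M_t$ for $1\le t<T$, and $q_0(x_0)=V_0=\mathbf EM_1\le1/2$. This proves (a).

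**The function class.** For each group $j$ we define three functions, which vanish on the other groups and at time $T$. On the states of group $j$ at dates $1,\dots,T-1$ their values are as follows.

| | $Z$ | $A$ | $Y$ | $C$ |
|---|---|---|---|---|
| $\varphi_{j,1}$ | $1/2$ | $0$ | $M_t$ | $0$ |
| $\varphi_{j,2}$ | $0$ | $m^{-1/2}$ | $\theta$ | $0$ |
| $\varphi_{j,3}$ | $0$ | $0$ | $\chi_Y$ | $\chi_C$ |

At $x_0$ we set $\varphi_{1,1}=V_0$ and $\varphi_{1,3}=1$, and all other functions vanish there. Let $\mathcal V$ be the span of these $3J\le K$ functions. The function $\sum_j\varphi_{j,1}$ is bounded by $3/4$ and is a version of every $q_t$, $t<T$. This proves (b).

We place the states equidistantly on $\mathbb R$ and extend all functions by linear interpolation, keeping them constant beyond the extreme states. This preserves supremum norms. If $\beta<\infty$, the spacing $2\beta/L$ gives the last claim of Theorem 2.

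Both the sum of squares in (1) and the constraint $\|f\|_\infty\le\beta$ split over the groups. So at the dates $t\ge1$ each group can be studied separately. Call a group *good* if the following two conditions hold:

- It contains exactly one path of type $Y$ and one of type $C$, and the numbers $N_Z$ and $N_A$ of its paths of types $Z$ and $A$ lie in $[m/4,m]$.
- Its path of type $Y$ has increment $\Delta_0$ in the initial part and has $S=\Delta$ in at least $R/8$ rounds.

**Lemma 2.** *Each group is good with probability at least $10^{-3}$.*

**Proof.** The probability of exactly one path of each of the types $Y$ and $C$ is $(1-1/n)(1-2/n)^{n-2}\ge1/8$. Given this event, $N_Z$ and $N_A$ are binomial with mean $(m-2)/2$. By Chebyshev's inequality both lie in $[m/4,m]$ with probability at least $1/2$.

Ignore the second stopping rule for the moment, so that different phases are independent. A simple random walk needs on average $k^2$ steps to reach $\pm k$. By Markov's inequality and symmetry, each phase II therefore ends at its upper level with probability at least $1/4$. The number of rounds with $S=\Delta$ is at most $R$ and has mean at least $R/4$, so it is at least $R/8$ with probability at least $1/7$. By Kolmogorov's inequality the second rule applies with probability at most $64T\delta^2\le1/56$. The desired probability is thus at least $\frac18\cdot\frac12\cdot(\frac1{28}-\frac1{56})\ge10^{-3}$. □

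**Reduction to four dimensions.** Fix a good group. Represent a vector of values on its paths which is constant on each type by $x=(z,a,y,c)\in\mathbb R^4$. Here $y$ and $c$ are the values on the two single paths, and $z/\sqrt{N_Z}$ and $a/\sqrt{N_A}$ are the values on types $Z$ and $A$. The sum of squares is then $|x|^2$. Put
$$\zeta=\tfrac12\sqrt{N_Z}\ge\tfrac14\sqrt m\ge10,\qquad\lambda=\sqrt{m/N_A}\in[1,2],\qquad\tau=\lambda\theta,\qquad\kappa=\lambda\kappa_0\le0.01.$$
The functions $\varphi_{j,1}$, $\lambda\varphi_{j,2}$ and $\varphi_{j,3}$ are represented at date $t$ by
$$Q_t=(\zeta,0,M_t,0),\qquad(0,1,\tau,0),\qquad(0,0,\chi_Y,\chi_C),\tag{6}$$
where $M_t$ now refers to the path of type $Y$.

We study an *auxiliary recursion*. It starts with $x=Q_T=(\zeta,0,M_T,0)$. At each date $t=T-1,\dots,1$ it replaces $c$ by $c^+$ and then projects $x$ orthogonally onto the span of (6). In Section 4.4 we verify that it gives the fitted values of (1).

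At date $t$ write
$$\alpha=z/\zeta,\qquad u=y-\alpha M_t,\qquad\omega=\frac{\zeta^2}{\zeta^2+M_t^2}\in[0.99,1].$$
Then $x=\alpha Q_t+(0,a,u,c)$, and the squared distance from $x$ to the line $\mathbb RQ_t$ is
$$H=a^2+\omega u^2+c^2.\tag{7}$$
Outside phase II we have $Q_t=Q_{t+1}$. Since $Q_t$ lies in the span of (6) and has last coordinate zero, such a step leaves the scalar product $x\cdot Q_t$ unchanged. On $(a,u,c)$ it acts by replacing $c$ by $c^+$ and projecting onto the span of $(1,\tau,0)$ and $(0,\chi_Y,\chi_C)$, orthogonally with respect to the quadratic form (7). In particular it does not increase $H$.

We say that $x$ is in *standard position with length $\rho$* if $a>0$, $u=\kappa a$, $c=0$ and $H=\rho^2$.

**Lemma 3.** *Suppose that a round of the auxiliary recursion starts in standard position with length $\rho$, where $20\Delta/\kappa\le\rho\le\zeta$, and that $\alpha\in[0.9,1.1]$ at the end of its phase I. Then the round ends in standard position with a length $\rho'$ satisfying*
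$$\Big(1-\frac{7\kappa^2}B\Big)\rho+\frac{\kappa\Delta}{30}\mathbf 1_{\{S=\Delta\}}\le\rho'\le\rho+\frac{\kappa\Delta}2.\tag{8}$$
*Phase II leaves $x$ unchanged and increases $H$ in total by an amount in $[0,\kappa\rho\Delta]$. At all dates of the round,*
$$0<a\le\rho+\kappa\Delta/2,\qquad u\ge-3\Delta,\qquad|u-\tau a|\le\kappa\rho.\tag{9}$$

**Proof.** A projection onto a subspace decreases $H$ by at most the squared distance, in the form (7), to any point of that subspace. Primes on coordinates and parameters denote values after one step.

*Phase I.* Each step projects $(a,\tau a,0)$ onto the line through $(1,\tau',0)$, where $\tau,\tau'\ge0$ and $|\tau'-\tau|\le\kappa/B$. So $a$ remains positive. Comparison with $(a,\tau'a,0)$ shows that $H$ decreases by at most $\kappa^2\rho^2/B^2$ per step. The total loss is at most $\kappa^2\rho^2/B$, and at the end
$$0.9\rho\le a\le\rho,\qquad u=\frac{\kappa a}{16}\mathbf 1_{\{S=\Delta\}},\qquad c=0.$$

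*Phase II.* The span of (6) is the hyperplane $\{c=0\}$, so $x$ and $\alpha$ do not change. Going backward through the phase, $M$ changes by $-S$. Hence $u$ is replaced by $u+\alpha S$, and $\omega$ by a number $\tilde\omega$ with $|\tilde\omega-\omega|\le1.5\Delta/\zeta^2$. At the intermediate dates $u$ has changed by at most $2.2\Delta$, so (9) holds.

If $S\ne\Delta$, then $H$ increases by $\tilde\omega\alpha^2S^2\in[0,\kappa\rho\Delta]$. If $S=\Delta$, it increases by
$$2\tilde\omega\alpha u\Delta+\tilde\omega\alpha^2\Delta^2+(\tilde\omega-\omega)u^2,\qquad\text{where }\ \frac{0.9\,\kappa\rho}{16}\le u\le\frac{\kappa\rho}{16}.$$
The last term has modulus at most $0.01u\Delta$, because $\rho\le\zeta$. So the increase is at least $1.77u\Delta\ge\kappa\rho\Delta/12$. It is at most $\kappa\rho\Delta$, because $\Delta\le\kappa\rho/20$. In both cases the phase ends with $-1.1\Delta\le u\le\kappa\rho/8$.

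*Phase III.* Here $a$ is unchanged, and $(u,c^+)$ is projected onto the line through $(1,\chi)$ for $\chi=1/B,2/B,\dots,1$.

If $u\ge0$, then $u'=u(\omega+\chi\chi')/(\omega+\chi'^2)\in[0,u]$. Each step loses at most $u^2/B^2$, so the total loss is at most $\kappa^2\rho^2/B$.

If $u<0$, then $S\ne\Delta$, and $H\ge a^2$ does not fall below its value at the end of phase I. Now $c^+=0$ in every step, so $u'=u/(1+\chi'^2/\omega)$. Since $\prod_i(1+i^2/B^2)\ge B/3$, we end with $|u|\le3.3\Delta/B\le\kappa\rho/B$.

In both cases the phase ends with $u=c\in[-\kappa\rho/B,\kappa\rho/8]$.

*Phase IV.* Before a step we have $u=\tau a+c$. The point $(a,u,c^+)$ is projected onto the plane $\{u=\tau'a+c\}$, where $\tau'=\tau+\kappa/B$. With
$$h=\frac{\kappa a}B+c^-,\qquad\Gamma=\tau'^2+\frac1\omega+1\in[2,3],$$
the result is
$$a'=a-\frac{\tau'h}\Gamma,\qquad u'=u+\frac h{\omega\Gamma},\qquad c'=c^+-\frac h\Gamma,$$
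and $H$ decreases by $(c^-)^2+h^2/\Gamma$.

By induction, $0.8\rho\le a\le\rho$ and $c^-\le\kappa\rho/B$ throughout. Indeed, these bounds imply $0<h\le2\kappa\rho/B$, so $(c')^-\le h/2\le\kappa\rho/B$, and $a$ decreases by at most $\kappa^2\rho/B$ per step. Consequently $u$ increases, and the total loss is at most $3\kappa^2\rho^2/B$. As long as $c>0$, it decreases by at least $\kappa\rho/(4B)$ per step, and once $c\le0$ it stays so. Hence the phase ends with $\tau=\kappa$ and $-\kappa\rho/B\le c\le0$, whatever the value of $S$.

*Phase V.* The point $(a,\kappa a+c,0)$ is projected onto the line through $(1,\kappa,0)$. This gives a standard position. Including the replacement of $c$ by $0$, the loss is at most $2c^2\le2\kappa^2\rho^2/B$.

Adding up, we find
$$\Big(1-\frac{7\kappa^2}B\Big)\rho^2+\frac{\kappa\rho\Delta}{12}\mathbf 1_{\{S=\Delta\}}\le\rho'^2\le\rho^2+\kappa\rho\Delta.$$
This implies (8), as one sees by squaring (8) and using $\kappa\Delta\le\rho$. The bounds (9) follow from the descriptions of the five phases. □

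### 4.4 Proof of Theorem 2

Fix a good group and set $\bar\rho=\kappa\varepsilon\sqrt{\max\{R,1\}}$. The definition of $\kappa_0$ and (5) give
$$\bar\rho\le2\varepsilon^2\sqrt B\le\varepsilon\sqrt m\le4\varepsilon\zeta,\qquad\kappa\bar\rho\le0.06\beta.\tag{10}$$

*Step 1: growth in the auxiliary recursion.* During phase II of the initial part, $x=Q_T$ is unchanged and $|u|\le2\Delta_0\le\varepsilon$. This phase ends with $(a,u,c)=(0,\Delta_0,0)$. Phase V then produces a standard position with length
$$\rho_0=\frac{\omega\kappa\Delta_0}{\sqrt{1+\omega\kappa^2}}\in\Big[\frac{\kappa\varepsilon}8,\frac{\kappa\varepsilon}2\Big].$$
We show by induction that Lemma 3 applies to every round, and that $\alpha\in[0.9,1.1]$ and $y>0$ at all dates.

Consider first the length. As long as Lemma 3 has applied, (8), (5) and $7\kappa^2R/B\le28\varepsilon^2\le1/2$ show that the length stays in $[\rho_0/2,\bar\rho]$. We have $\bar\rho\le\zeta$ by (10), and if $R\ge1$, then by (5)
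$$\frac{\kappa}{20}\cdot\frac{\rho_0}2\ge\frac{\kappa^2\varepsilon}{320}\ge\frac{\varepsilon}{4\sqrt R}\ge\Delta.$$
So the condition on $\rho$ holds for the next round.

Next consider $\alpha$. Put $P=x\cdot Q_t/|Q_t|$, so that $|x|^2=P^2+H$. The number $P$ is constant outside phase II, and $|x|$ is constant in phase II. Hence, from the end of one phase II until the beginning of the next,
$$P^2=|Q_T|^2-G\qquad\text{and}\qquad H\le G,$$
where $G$ is the total increase of $H$ in the completed phases II. The initial part contributes at most $\Delta_0^2$ to $G$, and the rounds at most $R\kappa\bar\rho\Delta\le\bar\rho^2$. Thus $0\le G\le\varepsilon^2+\bar\rho^2\le0.001\zeta^2$. Moreover $P>0$, because $z$ and $y$ were positive before the last completed phase II and were not changed by it.

Since $\zeta^2\le|Q_t|^2\le1.01\zeta^2$ for all $t$, we obtain $P/|Q_t|\in[0.99,1.01]$. Together with $|u|\le\sqrt{G/\omega}$ this gives
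$$\alpha=\frac P{|Q_t|}-\frac{uM_t}{|Q_t|^2}\in[0.9,1.1].$$
In particular the condition on $\alpha$ holds for the next round. By (9), $y=\alpha M_t+u\ge0.225-\varepsilon>0$. This completes the induction.

The remaining dates of phase V change nothing. So at date $1$ we have a standard position with some length $\rho_R$. If $R\ge1$, then $S=\Delta$ in at least $R/8$ rounds, and (8) and (5) give
$$\rho_R\ge\frac12\cdot\frac R8\cdot\frac{\kappa\Delta}{30}\ge\frac{\varepsilon^2\sqrt B}{3840}.$$
If $R=0$, then $\rho_0\ge\varepsilon^2/8$ and $B<\varepsilon^{-5}$. In both cases, at date $1$,
$$a\ge\rho_R/2\ge\varepsilon^5\sqrt B/2.\tag{11}$$

*Step 2: the auxiliary recursion agrees with (1).* The responses at date $T-1$ are represented by $Q_T$. Since $f_t=0$ for $2\le t<T$, the responses at each date $1\le t\le T-2$ are the positive parts of the fitted values at date $t+1$. By Step 1 the coordinates $z,a,y$ are nonnegative, so taking positive parts affects only $c$.

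It remains to check the constraint. The vector $x$ of the auxiliary recursion represents the function
$$\alpha\varphi_{j,1}+\lambda a\,\varphi_{j,2}+(u-\tau a)\varphi_{j,3}.$$
By Step 1 and (9), $a\le\bar\rho$ and $|u-\tau a|\le\max\{\kappa\bar\rho,\varepsilon\}$. By (10) the supremum norm of this function, taken over all states, is at most
$$1.1\cdot\tfrac34+\max\{\kappa\bar\rho,2\bar\rho/\sqrt m\}+\max\{\kappa\bar\rho,\varepsilon\}\le0.825+0.12\beta\le\beta.$$
So the unconstrained projection is feasible. It therefore gives the fitted values of (1) on the group.

*Step 3: the price.* The responses at date $0$ lie in $[0,\beta]$, and the multiples of $\varphi_{1,3}$ in $\mathcal F$ attain every such value at $x_0$. Hence $\hat V_0$ is the mean of the responses. Since $f_1(X_1)=q_1(X_1)=M_1$,
$$\mathbf E\hat V_0-V_0=\mathbf E\,\frac1n\sum_{i=1}^n(\hat q_1-q_1)^+(X_{1,i}).$$
Every path contributes a nonnegative amount to the sum. By (11), the paths of type $A$ in a good group contribute $a\sqrt{N_A}\ge\varepsilon^5\sqrt{Bm}/4$. Lemma 2 and $J/n=1/m$ yield
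$$\mathbf E\hat V_0-V_0\ge\frac{\varepsilon^5}{4000}\sqrt{\frac Bm}.$$
Finally, $B\ge\frac12\min\{T_\beta,m\}$, $1/m\ge\min\{K/n,1\}/3200$ and $T_\beta\ge1$. Therefore $B/m\ge\min\{KT_\beta/n,1\}/6400$, which proves (c). □
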